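\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\rms}[1]{\|#1\|_{\mathbb{E}}}

\begin{document}

\title{Fair-Clipping Revisited: A Short Proof of a Corrected Convergence Theorem for FedFDP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fair-Clipping Revisited}
\institute{}
\maketitle

\begin{abstract}
FedFDP is a differentially private federated learning algorithm that weights each sample gradient according to its loss. Its main theorem asserts an explicit $\mathcal{O}(1/t)$ bound on the optimality gap for smooth, strongly convex losses. That theorem is false as stated, so it cannot be proved at full strength: for every positive fairness parameter, there are two quadratic clients on which the gap stays at $1/18$. We prove a corrected theorem from one expansion of a square and a short induction. It covers arbitrary weights and contains a bias term that our counterexample attains exactly. Under the conditions that the original proof uses without stating them, the bias term vanishes and we obtain the published bound with its printed constants. Its heterogeneity and initialization terms turn out to be unnecessary.
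\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning (FL), a server trains one model from updates that clients compute on their own data~\cite{mcmahan}. To make the updates differentially private, clients usually clip each sample gradient and add Gaussian noise~\cite{abadi}. The FedFDP algorithm of Ling et al.~\cite{ling} also seeks similar performance across clients. It multiplies each gradient, before clipping, by a factor that grows with the loss of the sample.

The main theorem of~\cite{ling} says that FedFDP minimizes the average loss at rate $\mathcal{O}(1/t)$. Its proof, the only one we know of, follows the analysis of federated averaging~\cite{li}. It introduces two virtual sequences, splits one update into nine named terms, and estimates client drift and data heterogeneity.

Two difficulties arise in simplifying it. First, the weights are correlated with the gradients they multiply, so they move the point that the algorithm approaches. This effect is known for clipping~\cite{chen,koloskova} and for fairness regularization~\cite{fairvar}, and it makes the theorem false. Second, even if this effect is ignored, the original induction gives a leading constant four times the printed one. It also multiplies an inequality by a factor that is negative in the first rounds.

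We start from the classical analysis of stochastic gradient descent (SGD)~\cite{nemirovski,rakhlin} and make one change for each difficulty. We measure the distance to a mean-square ball around the minimizer, so that the biased algorithm obeys the usual unbiased recursion. In the first rounds, we take the geometric mean of two immediate bounds.

This paper contributes the following:
\begin{enumerate}
\item We disprove the theorem as stated, already on an instance with no noise, no active gradient clipping and a constant mean weight.
\item We prove a corrected bound for the unmodified algorithm, with a sharp bias term. The proof uses no virtual sequence, drift estimate or heterogeneity estimate.
\item The same proof gives the published inequality, with a smaller right-hand side, under the conditions implicit in the original argument.
\end{enumerate}

Section~\ref{sec:problem} states the algorithm and the published claim, and Section~\ref{sec:counter} gives the counterexamples. Section~\ref{sec:ca} contains the theorem and its proof, which do not depend on Section~\ref{sec:counter}. Section~\ref{sec:bias} examines the bias term. Related work, limitations and conclusions follow in Sections~\ref{sec:related}--\ref{sec:conclusion}.

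\section{Problem Formulation}\label{sec:problem}

A replacement for the published theorem should meet three goals.
\begin{itemize}
\item \textbf{Goal 1 (Validity)}: It holds whatever weights the algorithm produces.
\item \textbf{Goal 2 (Recovery)}: It gives the printed bound when the weights behave as the original proof supposes.
\item \textbf{Goal 3 (Sharpness)}: Any term it adds is attained on some instance.
\end{itemize}

\subsection{Fair-Clipping in FL}

Client $i$ holds a finite dataset $D_i$ and has weight $p_i=|D_i|/\sum_k|D_k|$. Its loss $F_i:\mathbb{R}^d\to\mathbb{R}$ is the mean of differentiable sample losses $F_i(\cdot,\xi_j)$, $\xi_j\in D_i$. The objective $F=\sum_ip_iF_i$ has minimizer $\w^*$ and minimum $F^*$.

In round $t\ge1$ the server broadcasts a model $\w_t$ and a loss estimate $\ell_t$. For a fairness parameter $\lambda\ge0$ and a clipping bound $C>0$, sample $\xi_j$ receives the weight
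\begin{equation}\label{eq:weight}
C_t^{i,j}=\min\Big(1+\lambda\Delta_i^j,\ \frac{C}{\|\nabla F_i(\w_t,\xi_j)\|}\Big),
\qquad \Delta_i^j=F_i(\w_t,\xi_j)-\ell_t,
\end{equation}
where $C/0=\infty$. Each client draws a batch $\mathcal{B}_i$ and takes one noisy step from $\w_t$, and the server averages the results. A round is therefore the single update
\begin{gather}
\w_{t+1}=\w_t-\eta_t(\h_t+\z_t),\label{eq:update}\\
\h_t=\sum_i\frac{p_i}{|\mathcal{B}_i|}\sum_{\xi_j\in\mathcal{B}_i}C_t^{i,j}\nabla F_i(\w_t,\xi_j),
\qquad
\z_t=\sum_i\frac{p_i\sigma C}{|\mathcal{B}_i|}\,\mathbf{n}_t^i,\nonumber
\end{gather}
with fresh independent $\mathbf{n}_t^i\sim\mathcal{N}(0,\mathbf{I})$. As in the proof in~\cite{ling}, the step size is $\eta_t=2/(\mu t)$, with $\mu$ the strong convexity parameter, and the analysis starts at $\w_1$. Each batch has size at least $\hat B\ge1$ and is uniform given its size and the past.

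Write $\e_t=\w_t-\w^*$, and let $\rms{X}=(\E\|X\|^2)^{1/2}$ be the mean-square norm. Given the past and the batches, $\z_t$ has mean zero, and
\begin{equation}\label{eq:noise}
\rms{\z_t}^2\le S:=\sigma^2C^2d/\hat B^2 .
\end{equation}

The rule for $\ell_t$ matters only in Section~\ref{sec:counter}. Each client truncates its batch losses to an interval $[0,C_l^{i,t}]$, averages them, and adds noise with multiplier $\sigma_l$. The server takes the $p_i$-weighted mean of these reports. The next threshold is likewise a noisy mean of losses truncated at the current threshold.

\subsection{The Published Convergence Claim}

\begin{assumption}\label{a:smooth}
Each $F_i$ satisfies $F_i(\vv)\le F_i(\w)+\langle\nabla F_i(\w),\vv-\w\rangle+\frac L2\|\vv-\w\|^2$ for all $\vv,\w$.
\end{assumption}

\begin{assumption}\label{a:convex}
Each $F_i$ satisfies $F_i(\vv)\ge F_i(\w)+\langle\nabla F_i(\w),\vv-\w\rangle+\frac\mu2\|\vv-\w\|^2$ for all $\vv,\w$, where $\mu>0$.
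\end{assumption}

\begin{assumption}\label{a:grad}
For each $i$ and $1\le t\le T$, a fresh uniform sample $\xi\in D_i$ satisfies $\rms{\nabla F_i(\w_t,\xi)}\le G$.
\end{assumption}

In~\cite{ling}, Assumption~\ref{a:grad} is worded as a mean-square bound and displayed as a pointwise bound. We use the weaker, mean-square form. The range there ends at $T-1$; Remark~\ref{rem:end} deals with this endpoint.

Let $\Gamma=F^*-\sum_ip_i\min F_i\ge0$, and let $C_t=\sum_i\frac{p_i}{|\mathcal{B}_i|}\sum_{\xi_j\in\mathcal{B}_i}C_t^{i,j}$ be the mean weight. The convergence theorem of~\cite{ling} claims that the three assumptions imply
\begin{gather}
\E[F(\w_t)]-F^*\le\frac{L}{2t}\Big(\frac{A(C_t)}{\mu^2(2C_t-1)}+\rms{\e_1}^2\Big),\label{eq:claim}\\
A(c)=(c^3+3c^2)G^2+2L\Gamma c+2S.\nonumber
\end{gather}

Its proof treats $C_t$ as a deterministic number, the same in every round, and needs that number to exceed $1/2$. In bounding the terms it calls $\mathcal{C}_2$ and $\mathcal{B}_1$, it also replaces the individual weights by $C_t$. The first replacement asserts
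$\langle\e_t,\h_t\rangle\ge C_t\big(F(\w_t)-F^*+\frac\mu2\|\e_t\|^2\big)$,
and the right side is at least $\mu C_t\|\e_t\|^2$. The second asserts $\rms{\h_t}\le C_tG$. We record these unstated conditions in a weaker form.

\begin{definition}[Decoupling]\label{def:dec}
A run is \emph{decoupled}, with deterministic scales $c_1,\dots,c_{T-1}>1/2$, if for all $t<T$,
\[
\E\langle\e_t,\h_t\rangle\ge\mu c_t\rms{\e_t}^2
\qquad\text{and}\qquad
\rms{\h_t}\le c_tG .
\]
\end{definition}

Both inequalities hold, for example, if all weights in round $t$ equal $c_t$.

\section{Counterexamples: Why a Correction Is Needed}\label{sec:counter}

\subsection{Unequal Weights Move the Limit}

Fix any $\lambda>0$ and put $\kappa=1+\lambda/2$. Take $d=1$ and two clients, the first with one sample and the second with two identical samples. Thus $p_1=1/3$ and $p_2=2/3$. Their losses are
\[
F_1(w)=\tfrac12(w-1)^2+1+\kappa/\lambda,\qquad F_2(w)=\tfrac12(w+1)^2+1 .
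\]
Then $L=\mu=1$, $w^*=-1/3$ and $F(w)-F^*=\frac12(w+\frac13)^2$. Use full batches, $C=4\kappa$, $\sigma_l=0$ and $w_1=0$. Let $\ell_1$ and the initial loss thresholds equal $1$.

\begin{proposition}\label{prop:counter}
On this instance, the following hold.
\begin{enumerate}
\item[(i)] If $\sigma=0$, then Assumption~\ref{a:grad} holds pointwise with $G=1$, and in every round $C_t=4\kappa/3$ and $F(w_t)-F^*=1/18$. Hence \eqref{eq:claim} fails for all large $t$.
\item[(ii)] If $\sigma>0$, then Assumption~\ref{a:grad} holds with $G$ independent of $T$, and $\E[F(w_t)]-F^*$ does not tend to $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
All losses are at least $1$ everywhere. Every truncated loss therefore equals $1$, so the thresholds and $\ell_t$ stay equal to $1$.

(i) At $w=0$ the gradients are $-1$ and $1$, and their weights are $2\kappa$ and $\kappa$. Thus $h_t=-\frac13\cdot2\kappa+\frac23\kappa=0$. The model never moves, whatever the step sizes are.

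(ii) Here $h_t=h(w_t)$, where $h$ is the $p_i$-weighted mean of the functions $(1+\lambda(F_i-1))F_i'$, each truncated to $[-C,C]$. So $h$ is continuous, $|h|\le C$, and $h(w)$ has the sign of $w$ when $|w|>1$.

Let $y_t$ be $w_t$ minus its projection onto $[-1,1]$. Then $y_th(w_t)\ge0$ and $|y_{t+1}|\le|y_t-\eta_t(h_t+z_t)|$, so
\[
\E y_{t+1}^2\le\E y_t^2+\eta_t^2(C^2+S).
\]
As $\sum_t\eta_t^2<\infty$, we get $\sup_t\E w_t^2<\infty$, which gives Assumption~\ref{a:grad}.

At $w^*$ the gradients are $-4/3$ and $2/3$. Neither is clipped, and their weights are $1+\kappa+8\lambda/9$ and $1+2\lambda/9$. Hence $h(w^*)=-\frac49(\kappa+\frac23\lambda)<0$. If the gap tended to $0$, then $w_t\to w^*$ in mean square, so $\E w_t\to w^*$ and $\E h(w_t)\to h(w^*)$. But $\E w_{t+1}-\E w_t=-\frac2t\E h(w_t)$ would then force $\E w_t\to+\infty$, a contradiction. \qed
\end{proof}

For $\lambda=1$ in part (i), we have $C_t=2$ and $\Gamma=4/9$. Inequality \eqref{eq:claim} reads $1/18\le199/(54t)$, which is false for $t\ge67$.

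\subsection{Earlier Weights Also Matter}\label{sec:earlier}

Inequality \eqref{eq:claim} can fail even with one client and one sample, because it involves only the current mean weight. Take $F(w)=w^2/2$, $\lambda=\sigma=0$, $C=1$ and $w_1=G=1+2\sum_{s=1}^{T-1}1/s$. Then $h_t=1$ for $t<T$, so $w_T=1$ and $C_T=1$. At $t=T$, inequality \eqref{eq:claim} reads $1/2\le5G^2/(2T)$. This fails for large $T$, since $G=\mathcal{O}(\log T)$.

\section{Convergence Analysis}\label{sec:ca}

Let $\E_t$ denote expectation given the history before the batches of round $t$ are drawn.

\begin{theorem}\label{thm:main}
Let $T\ge2$ and let Assumptions~\ref{a:smooth}--\ref{a:grad} hold. Choose any numbers $c_1,\dots,c_{T-1}>1/2$.
\begin{enumerate}
\item[(a)] Every run of FedFDP satisfies
\begin{equation}\label{eq:main}
\E[F(\w_T)]-F^*\le\frac L2\Big(r+\frac1\mu\sqrt{\frac KT}\,\Big)^2,
\end{equation}
where:
\begin{itemize}
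\item $r=\max_{t<T}b_t/(\mu c_t)$, with $b_t=\rms{\E_t\h_t-c_t\nabla F(\w_t)}$,
\item $K=\max_{t<T}\big[(c_t+\frac12)G^2+\frac{2M_t}{2c_t-1}\big]$, with $M_t=\rms{\h_t}^2+S$.
\end{itemize}
\item[(b)] If the run is decoupled with these scales, then \eqref{eq:main} holds with $r=0$, and
\begin{equation}\label{eq:K}
K\le\max_{t<T}\frac{(4c_t^2-\frac12)G^2+2S}{2c_t-1}\le\max_{t<T}\frac{A(c_t)}{2c_t-1}.
\end{equation}
In particular, if all $c_t$ equal $c$, then \eqref{eq:claim} holds at round $T$ with $C_T$ read as $c$, even after deleting its terms in $\Gamma$ and $\e_1$.
\end{enumerate}
\end{theorem}

The theorem applies to any earlier round $t\ge2$ by taking $T=t$. For $t=1$ and $C_1>1/2$, inequality \eqref{eq:claim} is immediate from smoothness.

\subsection{Proof of Theorem~\ref{thm:main}}

The mean $F$ inherits Assumptions~\ref{a:smooth} and~\ref{a:convex}, and $\nabla F(\w^*)=0$. Adding the strong convexity inequalities for $(\w_t,\w^*)$ and $(\w^*,\w_t)$ gives
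\begin{equation}\label{eq:mono}
\langle\e_t,\nabla F(\w_t)\rangle\ge\mu\|\e_t\|^2 .
\end{equation}
By the Cauchy--Schwarz and Jensen inequalities, $\mu\rms{\e_t}\le\rms{\nabla F(\w_t)}\le G$. In view of \eqref{eq:update}, all norms in the theorem are therefore finite.

Take $r$ as defined in part (a), or $r=0$ in part (b). With $u_+=\max(u,0)$, put
\[
x_t=\mu^2\big(\rms{\e_t}-r\big)_+^2,\qquad\text{so that}\qquad 0\le x_t\le G^2 .
\]

\subsubsection{Key Lemma}

\begin{lemma}[One round]\label{lem:one}
For $t<T$,
\[
x_{t+1}\le\Big(1-\frac{4c_t}{t}\Big)x_t+\frac{4M_t}{t^2}.
\]
\end{lemma}

Given the lemma, we show by induction that $tx_t\le K$.

\smallskip\noindent\textbf{STEP 1 (start).} We have $x_1\le G^2\le K$.

\smallskip\noindent\textbf{STEP 2 ($t\ge4c_t$).} The induction hypothesis and $4M_t\le(4c_t-2)K$ give
\[
x_{t+1}\le\frac{(t-4c_t)K+4M_t}{t^2}\le\frac{(t-2)K}{t^2}\le\frac K{t+1}.
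\]

\noindent\textbf{STEP 3 ($t<4c_t$).} Now $x_{t+1}$ is at most $4M_t/t^2$ and at most $G^2$, hence at most their geometric mean $2G\sqrt{M_t}/t$. By the AM--GM inequality,
\[
tx_{t+1}+x_{t+1}\le2G\sqrt{M_t}+G^2\le\big(c_t-\tfrac12\big)G^2+\frac{M_t}{c_t-\frac12}+G^2\le K .
\]

Thus $\rms{\e_T}\le r+\sqrt{K/T}/\mu$. Smoothness gives $\E[F(\w_T)]-F^*\le\frac L2\rms{\e_T}^2$, which proves \eqref{eq:main}.

In part (b), substituting $M_t\le c_t^2G^2+S$ gives the first inequality of \eqref{eq:K}. The second follows from $\Gamma\ge0$ and $c^2(1-c)\le\frac12$. The latter is clear for $c\ge1$, and for $\frac12<c<1$ we have $c^2<1$ and $1-c<\frac12$. \qed

\subsubsection{Proof of Lemma~\ref{lem:one}}
In both parts of the theorem,
\begin{equation}\label{eq:drift}
\E\langle\e_t,\h_t\rangle\ge\mu c_t\rms{\e_t}\big(\rms{\e_t}-r\big).
\end{equation}
In part (b) this is Definition~\ref{def:dec}. In part (a), inequality \eqref{eq:mono} and Cauchy--Schwarz give
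$\E\langle\e_t,\h_t\rangle=\E\langle\e_t,\E_t\h_t\rangle\ge\mu c_t\rms{\e_t}^2-b_t\rms{\e_t}$, and $b_t\le\mu c_tr$.

Let $\phi=(\rms{\e_t}-r)_+$, and choose $\theta\in[0,1]$ with $\theta\rms{\e_t}=\phi$. Split the next error as
\[
\e_{t+1}=(1-\theta)\e_t+\big(\theta\e_t-\eta_t(\h_t+\z_t)\big).
\]
The first summand has mean-square norm at most $r$. The triangle inequality, the conditional mean-zero property of $\z_t$, \eqref{eq:noise} and \eqref{eq:drift} now give
\begin{align*}
\big(\rms{\e_{t+1}}-r\big)_+^2
&\le\rms{\theta\e_t-\eta_t(\h_t+\z_t)}^2\\
&\le\phi^2-2\eta_t\theta\,\E\langle\e_t,\h_t\rangle+\eta_t^2M_t\\
&\le(1-2\eta_t\mu c_t)\phi^2+\eta_t^2M_t .
\end{align*}
Multiply by $\mu^2$ and substitute $\eta_t=2/(\mu t)$. \qed

\begin{remark}[The last round]\label{rem:end}
In part (b), Assumption~\ref{a:grad} is used at round $T$ only if $T-1<4c_{T-1}$. With the range $t\le T-1$ of~\cite{ling}, part (b) therefore covers every round before $T$, and also round $T$ once $T\ge4c_{T-1}+1$.

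In the remaining case \eqref{eq:claim} can fail. Take one client with sample losses $\frac12(w\pm1)^2$, batch size $1$, $\lambda=\sigma=0$, $C=3$, $w_1=0$ and $T=2$. The weights in both rounds equal $1$, and $G=1$ is valid in round $1$. Then $w_2=\pm2$ has gap $2$, while the right side of \eqref{eq:claim} is $1$.
\end{remark}

\section{Finding the Size of the Bias}\label{sec:bias}

\textbf{Sharpness.} In Proposition~\ref{prop:counter}(i), $h_t=0$ and $F'(w_t)=1/3$. So $b_t=c_t/3$ and $r=1/3$ for every choice of scales. With a constant scale, $K$ does not depend on $T$, and the right side of \eqref{eq:main} tends to $Lr^2/2=1/18$. This is exactly the gap. Hence $r$ cannot be replaced in \eqref{eq:main} by $\alpha r$ for any constant $0\le\alpha<1$.

\smallskip\noindent\textbf{Dependence on $\lambda$ and $C$.} Draw a fresh sample $(i,j)$ uniformly from the pooled data and let $\vv=\nabla F_i(\w_t,\xi_j)$. Define
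\[
\rho_t=\lambda\rms{\Delta_i^j\vv}+\rms{(\|\vv\|-C)_+},\qquad\rho=\max_{t<T}\rho_t .
\]
The first summand of $\rho_t$ comes from fairness weighting and the second from clipping.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\E[F(\w_T)]-F^*\le\frac{L}{2\mu^2}\Bigg(\rho+\sqrt{\frac{\frac32G^2+2(G+\rho)^2+2S}{T}}\,\Bigg)^2 .
\]
\end{corollary}

\begin{proof}
The minimum in \eqref{eq:weight} is $1$-Lipschitz in its first argument, so
\[
\|(C_t^{i,j}-1)\vv\|\le\lambda|\Delta_i^j|\,\|\vv\|+(\|\vv\|-C)_+ .
\]
Since batches are uniform, $\E_t\h_t=\E_t[C_t^{i,j}\vv]$ and $\nabla F(\w_t)=\E_t\vv$. For $c_t=1$, Jensen's inequality gives $b_t\le\rho_t$ and $\rms{\h_t}\le\rms{C_t^{i,j}\vv}\le G+\rho_t$. Apply Theorem~\ref{thm:main}(a). \qed
\end{proof}

Ling et al.\ also state a simplified rate in terms of $\lambda$, which corresponds to a mean weight of order $\lambda$. For a decoupled run with constant scale $c=\Theta(\lambda)$ and large $\lambda$, part (b) gives $\mathcal{O}\big(\frac{L}{\mu^2T}(G^2\lambda+S/\lambda)\big)$. This implies their rate and improves its term $G^2\lambda^2$ to $G^2\lambda$.

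\section{Related Work}\label{sec:related}

Expanding the squared distance and then using induction is the classical route to the $\mathcal{O}(1/t)$ rate of SGD~\cite{nemirovski,rakhlin}. Step~2 and the case $r=0$ of Lemma~\ref{lem:one} are that argument. Rakhlin et al.~\cite{rakhlin} also bound the initial distance by a multiple of $G/\mu$, and we use such a bound in every round. For unbiased updates with second moment $M$ and the present step size, their result gives $16M/(\mu^2T)$ for the mean squared distance, which is too large to imply \eqref{eq:claim}. Distance to a convex set is a standard potential function. Here the set is a ball in the space of square-integrable random vectors.

Error floors for biased SGD are studied in general by Ajalloeian and Stich~\cite{ajalloeian}. Chen et al.~\cite{chen} show that clipped SGD can miss the minimizer, and Koloskova et al.~\cite{koloskova} prove tight bounds on this bias using mixtures of two quadratics. Kharaghani et al.~\cite{fairvar} show that the regularizer of~\cite{ling} can move stationary points, and that adding constants to client losses suffices to cause this. Proposition~\ref{prop:counter} adapts these ideas to the full FedFDP iteration. Closest in form to Theorem~\ref{thm:main}(a) is a result of Xu et al.~\cite{xu} for private federated averaging. It bounds the square root of the gap by a vanishing term plus a persistent one, and allows local steps and client selection, but has no fairness weights.

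The bias phenomenon and the basic recursion are thus known. What we add is the refutation of \eqref{eq:claim} and one short argument that yields both a sharp bias term and, under decoupling, the printed constants.

\section{Limitations and Future Work}

First, we obtain \eqref{eq:claim} itself only for decoupled runs with a constant scale. Section~\ref{sec:counter} shows that neither restriction can simply be dropped. Decoupling should not be expected on heterogeneous data, where part (a) is the relevant statement. The quantities $r$ and $\rho$ depend on the distribution of the iterates, as $G$ does.

Second, the fairness parameter recommended in~\cite{ling} is derived by minimizing a bound without a bias term, so that derivation does not establish its optimality. Choosing $\lambda$ with the bias taken into account is left open. Our results do not address the privacy analysis or the experiments of~\cite{ling}.

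\section{Conclusion}\label{sec:conclusion}

A round of FedFDP is one step of biased SGD, and the algorithm need not converge to the minimizer of the average loss. It approaches a mean-square ball around that minimizer, whose radius in Theorem~\ref{thm:main} is sharp. Under the conditions implicit in the original proof, the radius is zero and the same argument gives the published bound.

\end{document}
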